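# A Short Proof of the Second-Order Rate of Minimax Estimation Under Weighted MSE

Claude

*Autonomous unpublished manuscript*

***Abstract*—For minimax estimation on a restricted parameter set, Peng, Li and Huang state that the weighted mean squared error falls below its first-order value by a term of order $n^{-(2d+2)/(d+2)}$, where $d$ is the degree of the Fisher information. We give a short proof. The lower bound is one integration by parts. For the upper bound, we correct an efficient estimator by the gradient of a Gaussian-smoothed indicator function, and a first-order Taylor expansion gives the risk. No differential equation is solved and no bias is removed. The argument covers every dimension and every finite degree, at interior and boundary maxima. The printed theorem is false without qualifications on the domain, the definition of $d$, and the case $d=\infty$. We state these qualifications and justify each by a counterexample.**

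## I. Introduction

### A. Motivation

Let $X_1,\dots,X_n$ be i.i.d. with density $P_X(x;\theta)$, where $\theta$ is known to lie in $\mathcal D\subset\mathbb R^l$. For a positive-definite weight $W(\theta)$, *minimax parameter estimation* (MPE) concerns

$$r_n=\inf_{\hat\theta}\sup_{\theta\in\mathcal D}R(\hat\theta,\theta),\qquad R(\hat\theta,\theta)=\mathbb E_\theta\big[(\hat\theta-\theta)^{\mathrm T}W(\theta)(\hat\theta-\theta)\big].$$

Let $J$ be the Fisher information matrix, and let $1/J^*$ be the maximum of $\operatorname{tr}(WJ^{-1})$ on $\mathcal D$. The main theorem of Peng, Li and Huang [1, Theorem 4] reads

$$r_n=\frac1{nJ^*}-\Theta\big(n^{-\frac{2d+2}{d+2}}\big),\tag{1}$$

where $d$ measures how flat this maximum is.

The exponent comes from a balance. A prior of width $\delta$ near the maximizer loses about $\delta^d/n$ by charging easier parameters, and about $(n\delta)^{-2}$ through its own information. The two losses agree at $\delta=n^{-1/(d+2)}$. Our aim is a proof that stays close to this calculation.

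### B. Main Contributions

The proof in [1], the only one we know, obtains the lower bound from a comparison theorem and the blow-up of a Riccati equation. Its upper bound starts from a bias-corrected estimator and glues tangent and square-root profiles through transcendental equations. It then compares the actual bias with the intended one, using a variance inequality, large deviations and third derivatives. None of these steps is needed here.

- *Lower bound:* We use the classical van Trees argument with a bump prior on one ball.
- *Upper bound:* We use a single vector field, (7) below. Its derivatives are bounded because it is a Gaussian convolution. Its divergence is negative at the hardest parameters because the integrand is negative there.
- *Range of validity:* For finite $d$, we prove (1) when $\mathcal D$ contains a cone at the maximizer and $d$ is the smallest degree over all directions. For a maximum attained on an open set, we prove that the second term is $O(n^{-2})$, and we obtain its sign under a condition that [1] asserts for every model. Section III-C shows that none of these qualifications can simply be dropped.

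No lemma of [1] is used.

### C. Related Works

The scalar problem was studied by Peng, Tong and Huang [2]. Levit [3] and Bickel [4] found the second-order term for a bounded normal mean. Levit [5], [6] related second-order optimality in general models to positive solutions of elliptic equations. Improving an efficient estimator by a small vector field is a device from that literature, and it is also used in [1].

Our lower bound is the Borovkov–Sakhanenko form [7] of the van Trees inequality, extended to matrix weights by Gill and Levit [8]. We include its proof. Tsang [9] interprets minimax bounds of this type as ground-state energies.

The upper bound borrows three ideas from analysis. Fefferman and Phong [10] exploit the fact that a polynomial is comparable to its maximum on a fixed portion of a cube. Relatively dense holes are known to raise the lowest Dirichlet eigenvalue; see Stollmann and Stolz [11]. The Gaussian is the barrier in the usual proof of Hopf's lemma. Our contribution is to combine these ideas into an explicit estimator. Example 2 is modeled on Simon's potential $x^2y^2$ [12], Example 4 uses Bhattacharyya's second-derivative device [13], and Appendix B is standard likelihood theory in the style of [14].

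### D. Notations

The letters $c,C$ denote positive constants, independent of $n$ and $\theta$, which may change between lines. Asymptotic statements are uniform in $\theta\in\mathcal D$ unless a smaller set is named, and $\Theta(\cdot)$ denotes a positive quantity. The Jacobian of a vector field $F$ is $F'$. Matrices written without an argument are evaluated at $\theta$.

## II. Preliminaries and Definitions

### A. Regularity and Degree

Put

$$h=\operatorname{tr}(WJ^{-1}),\qquad V=\frac1{J^*}-h,\qquad \mathcal S=\{\theta\in\mathcal D:V(\theta)=0\}.$$

Thus $V\ge0$ on $\mathcal D$. The smoothness and boundedness that are implicit in [1] are assumed in the following form.

**(R1)** The set $\mathcal S$ is bounded. On an open neighborhood $U$ of $\overline{\mathcal S}$, the density is $C^1$ in $\theta$, the score has mean zero, and $W,J$ are smooth and positive definite. On $\mathcal D$, the weight $W$ is bounded, and $V$ is bounded away from zero outside each neighborhood of $\overline{\mathcal S}$.

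The last sentence is automatic if $\mathcal D$ is compact and $W,J^{-1}$ are continuous.

A model is called *singular* in [1] when $\mathcal S$ is a point or a simply connected open set. In the second case we need only that $\mathcal S$ contains a ball, and the degree is $d=\infty$.

**Definition 1 (Degree).** *Let $\mathcal S=\{\theta^*\}$, and let $d_v$ be the order of vanishing of $t\mapsto V(\theta^*+tv)$ at $0$. The degree is $d=\min_{v\in\mathbb R^l}d_v$. Equivalently, it is the degree of the first nonzero homogeneous Taylor term of $V$ at $\theta^*$.*

The *cone condition* holds if $\mathcal D$ contains the convex hull of $\theta^*$ and some open ball. It holds at interior points, in convex sets with nonempty interior, and in Lipschitz domains. Under it, minimizing $d_v$ over the directions that enter $\mathcal D$ gives the same $d$, since a nonzero polynomial cannot vanish on an open set.

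In [1] the minimum runs only over those rows of $W^{1/2}J^{-1}$ at $\theta^*$ that enter $\mathcal D$ up to sign. Call that number $d_{\rm row}$. Then $d\le d_{\rm row}$. For finite $d$, equality holds exactly when the first Taylor term is nonzero on one of those rows.

### B. The Base Estimator

We start from any estimator with the usual moments of maximum likelihood.

**(R2)** There is an estimator $T$ whose error $e=T-\theta$ satisfies

$$\beta(\theta):=n\,\mathbb E e=O(1),\qquad \mathbb E[ee^{\mathrm T}]=\frac{J^{-1}}n+O(n^{-2}),$$

$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\mathcal D}\mathbb E\big[n\|e\|^2\,\mathbf 1\{n\|e\|^2>K\}\big]=0.$$

Condition (R2) follows from the stochastic expansion of the maximum likelihood estimator that [1] takes for granted. Appendix B checks this and also proves the expansion from conditions on the density. For the Gaussian mean and the multinomial model, the sample mean satisfies (R2) directly.

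By (R2), $J^{-1}$ is bounded on $\mathcal D$ and

$$R(T,\theta)=\frac{h(\theta)}n+O(n^{-2}).\tag{2}$$

Only for the sign when $d=\infty$ do we use the stronger property

$$R(T,\theta)\le\frac{h(\theta)}n+o(n^{-2}).\tag{3}$$

It holds in the two models just named. Lemma 3 of [1], with zero residual, asserts it for every model, but Example 4 shows that it can fail for all estimators.

## III. Characterization of the MPE Risk

### A. The Residual Estimator

Given a scale $\delta=\delta_n\in(0,1]$ with $n\delta^2\to\infty$, define the *hard set*

$$H=\{\theta\in\mathcal D:\ V(\theta)\le 1/(n\delta^2)\}.$$

By (R1), each neighborhood of $\overline{\mathcal S}$ contains $H$ for large $n$. Outside $H$ the estimator $T$ has risk to spare, so we need to improve it only on $H$. We use

$$\hat\theta=T+\frac{\varepsilon}{n\delta}\,F(T/\delta).\tag{4}$$

**Lemma 2.** *Assume (R1) and (R2), and suppose that $\delta\to0$ or that (3) holds. Let $F=F_n:\mathbb R^l\to\mathbb R^l$ be $C^2$, with $F,F',F''$ bounded uniformly in $n$. Suppose that, for large $n$,*

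$$\Gamma(\theta):=\operatorname{tr}\big(J^{-1}WF'(\theta/\delta)\big)+\delta\,\beta^{\mathrm T}WF(\theta/\delta)\le-c\quad\text{on }H.\tag{5}$$

*Then, for a small fixed $\varepsilon>0$, some $c'>0$ and all large $n$, the estimator (4) satisfies*

$$\sup_{\theta\in\mathcal D}R(\hat\theta,\theta)\le\frac1{nJ^*}-\frac{c'}{(n\delta)^2}.$$

*Proof.* Taylor's formula gives

$$F(T/\delta)=F(\theta/\delta)+F'(\theta/\delta)\frac e\delta+\xi,\qquad \|\xi\|\le C\frac{\|e\|}\delta\min\Big(1,\frac{\|e\|}\delta\Big).$$

The event $n\|e\|^2\le K$ contributes at most $CK^{3/2}/(\sqrt n\,\delta)$ to $n\delta\,\mathbb E[\|e\|\|\xi\|]$. The last part of (R2) controls the complementary event, so this quantity is $o(1)$. The first two parts of (R2) then give

$$n\delta\,\mathbb E\big[e^{\mathrm T}WF(T/\delta)\big]=\Gamma(\theta)+o(1).$$

Expanding the square and using (2) or (3), we obtain

$$(n\delta)^2\Big(R(\hat\theta,\theta)-\frac1{nJ^*}\Big)\le-n\delta^2V(\theta)+2\varepsilon\Gamma(\theta)+C\varepsilon^2+o(1).$$

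On $H$, the right side is at most $-2c\varepsilon+C\varepsilon^2+o(1)$. On $\mathcal D\setminus H$, it is at most $-1+C\varepsilon+C\varepsilon^2+o(1)$, because $\Gamma$ is bounded. Take $\varepsilon$ small. □

### B. Main Results

**Theorem 3.** *Assume (R1) and (R2).*

*(a) If $\mathcal S=\{\theta^*\}$, $d<\infty$ and the cone condition holds, then*

$$r_n=\frac1{nJ^*}-\Theta\big(n^{-\frac{2d+2}{d+2}}\big).$$

*The upper bound on $r_n$ does not need the cone condition.*

*(b) If $\mathcal S$ contains a ball, then $r_n=1/(nJ^*)+O(n^{-2})$. If (3) also holds, then $r_n=1/(nJ^*)-\Theta(n^{-2})$.*

*Proof.* See Appendix A. □

**Remark 4.** The exponent increases strictly with $d$. Hence, in case (a), the upper bound also holds with $d_{\rm row}$ in place of $d$, and the two-sided formula holds with $d_{\rm row}$ if and only if $d_{\rm row}=d$. So, in the setting of (a), Definition 1 loses no true instance of the printed theorem.

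### C. Examples

**Example 1 (The models of [1]).** Take the three-point distribution with $\theta=(p_1,p_2)$ restricted by $p_1+2p_2\le1$. Let $T$ be the empirical frequencies.

For $W=I$, the maximizer is $(2/5,3/10)$ and $\nabla V\ne0$ there. Thus $r_n=\frac9{20n}-\Theta(n^{-4/3})$. For the loss summed over all three probabilities, $V=\sum_{i=1}^3(p_i-\frac13)^2$, and so $r_n=\frac2{3n}-\Theta(n^{-3/2})$.

For $\mathcal N(\theta,\Sigma)$ with constant $W$, on a bounded set with nonempty interior, part (b) gives $r_n=\operatorname{tr}(W\Sigma)/n-\Theta(n^{-2})$.

The remaining examples justify the qualifications and play no part in the proof. In Examples 2 and 3 the model is $\mathcal N(\theta,I_2)$, $T$ is the sample mean, and $W=\frac12(1-V)I_2$ for the stated $V$. In both, $J^*=1$ and $\theta^*=0$.

**Example 2 (The rows do not determine the rate).** Let $\mathcal D=[-\frac12,\frac12]^2$ and $V=\theta_1^2\theta_2^2+\theta_1^6+\theta_2^6$. The rows point along the axes, so $d_{\rm row}=6$, whereas $d=4$. By Theorem 3 the second term has order $n^{-5/3}$, not $n^{-7/4}$.

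**Example 3 (A cusp changes the rate).** Let $\mathcal D=\{0\le\theta_1\le\frac12,\ |\theta_2|\le\theta_1^2\}$ and $V=\theta_1$, so that $d=d_{\rm row}=1$. Take $\delta=n^{-2/5}$ and $F(u)=(0,-\sin u_2)$. On $H$ we have $\theta_1\le n^{-1/5}$, hence $|\theta_2|\le\delta$ and $\Gamma\le-\frac14\cos1$. Lemma 2 gives $r_n\le1/n-cn^{-6/5}$, which contradicts the order $n^{-4/3}$ in (1).

**Example 4 (For $d=\infty$ the sign can be reversed).** Let $X$ be exponential with mean $\exp\theta$, and let $W=1$ and $\mathcal D=(-L,L)$. Then $J=1$ and $\mathcal S=\mathcal D$. Condition (R1) holds, and so does (R2), by Appendix B.

Let $p$ be the density of the sample, and let primes denote $\theta$-derivatives. The score $s=p'/p$ is a centered Gamma$(n,1)$ variable, and $w=p''/p=s^2-s-n$. The Gamma moments give

$$\mathbb Es=\mathbb Ew=0,\qquad \mathbb Es^2=\mathbb E[sw]=n,\qquad \mathbb Ew^2=2n^2+3n.$$

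Choose a prior $\pi=\varphi^4$ with $\varphi\in C_c^\infty(\mathcal D)$. Then $a=\pi'/\pi$ and $b=\pi''/\pi$ are square integrable under $\pi$, and $\mathbb Ea=0$. For large fixed $L$, a dilation makes $\mathbb Ea^2\le\frac14$. With $f=\pi p$, put

$$Z=\frac{f'}f-\frac{f''}{2nf}=\Big(1-\frac an\Big)s-\frac w{2n}+a-\frac b{2n}.$$

Under $f$, we have $\mathbb EZ^2=n-\frac12+\mathbb Ea^2+O(1/n)$. Integration by parts gives $\mathbb E[(\hat\theta-\theta)Z]=1$ for each estimator of finite Bayes risk. By Cauchy–Schwarz, $r_n\ge1/\mathbb EZ^2>1/n$ for large $n$. Thus both (1) and (3) fail.

**Remark 5.** Nor does (1) extend to an isolated maximum with $d=\infty$. If $\mathcal S=\{\theta^*\}$, take

$$\delta=\max\Big(n^{-1/4},\ \sup\{\|\theta-\theta^*\|:\theta\in\mathcal D,\ V(\theta)\le n^{-1/2}\}\Big)\to0.$$

Then $H$ lies within $\delta$ of $\theta^*$. The field $F(u)=-(W^{-1}J)(\theta^*)\sin(u-\theta^*/\delta)$, with the sine taken entrywise, satisfies (5). Lemma 2 therefore gives $n^2(1/(nJ^*)-r_n)\to\infty$.

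## IV. Conclusion

The second-order rate follows from two properties of the hard set at scale $\delta=n^{-1/(d+2)}$. It contains a ball of comparable radius, which carries the prior. Each of its points is also close to a hole of comparable radius, and pushing the estimate away from the holes lowers the risk. Both properties come from Taylor's theorem, so degenerate and boundary maxima need no separate treatment.

## Appendix A
## Full Proof of the Main Result

We begin with the lower bound. Fix a compact neighborhood $N\subset U$ of $\overline{\mathcal S}$.

**Lemma 6** (cf. [7], [8])**.** *For every open ball $B\subset\mathcal D\cap N$ of radius $\rho\le1$,*

$$r_n\ge\frac1{nJ^*}-\frac{\sup_BV}n-\frac C{(n\rho)^2}.\tag{6}$$

*Proof.* Rescale a fixed bump function to obtain a prior $\pi=\varphi^2$ with $\varphi\in C_c^\infty(B)$ and $\int\|\nabla\varphi\|^2=C\rho^{-2}$. Expectations below refer to the joint density $f$ of $\theta$ and the sample. Put $M=WJ^{-1}$ and

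$$Z_i=\frac1f\sum_j\partial_{\theta_j}(M_{ij}f).$$

The numerator vanishes wherever $f=0$, because $f$ is nonnegative and $C^1$ in $\theta$.

We have $Z=Ms+q$, where $s$ is the score of the sample and $q_i=\sum_j(\partial_jM_{ij}+2M_{ij}\partial_j\varphi/\varphi)$. Given $\theta$, the vector $q$ is fixed, while $s$ has mean zero and covariance $nJ$. Hence

$$\mathbb E[Z^{\mathrm T}W^{-1}Z]\le n\,\mathbb Eh+C\rho^{-2}.$$

For an estimator of finite Bayes risk, integration by parts in $\theta$ gives

$$\mathbb E[(\hat\theta-\theta)^{\mathrm T}Z]=\mathbb E\operatorname{tr}M=\mathbb Eh.$$

Now take expectations in

$$(\hat\theta-\theta)^{\mathrm T}W(\hat\theta-\theta)\ge\frac2n(\hat\theta-\theta)^{\mathrm T}Z-\frac1{n^2}Z^{\mathrm T}W^{-1}Z.$$

The Bayes risk is at least $\mathbb Eh/n-C/(n\rho)^2$, which proves (6). □

For the upper bound, we show that the hard set has holes. They are allowed to lie outside $\mathcal D$.

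**Lemma 7.** *Let $\mathcal S=\{\theta^*\}$, $d<\infty$ and $\delta=n^{-1/(d+2)}$, so that $H=\{\theta\in\mathcal D:0\le V\le\delta^d\}$. There is a constant $K$ such that, for large $n$, each $\theta\in H$ lies within $K\delta$ of a point $y$ with $\operatorname{dist}(y,H)\ge(l+2)\delta$.*

*Proof.* For a polynomial $P$ of degree at most $d$, let $m(P)=\max_{\|u\|\le1}|P(u)|$, attained at $u_0$. All norms on the space of such polynomials are equivalent. So there is $\rho=\rho(l,d)\in(0,1)$ such that $\|\nabla P\|\le m(P)/(2\rho)$ on $\|u\|\le2$. It follows that $|P|\ge m(P)/2$ within distance $\rho$ of $u_0$.

Let $P$ be the degree-$d$ Taylor polynomial at $0$ of $u\mapsto V(\theta+K\delta u)$. Since $H$ shrinks to $\theta^*$, some partial derivative of $V$ of order $d$ is bounded away from zero on $H$ for large $n$. Equivalence of norms gives $m(P)\ge c(K\delta)^d$, with $c$ independent of $K$.

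Fix $K$ with $cK^d\ge4$ and $\rho K\ge l+2$. On the ball of radius $\rho K\delta$ about $y=\theta+K\delta u_0$, we then have $|V|\ge2\delta^d-O(\delta^{d+1})>\delta^d$. This ball therefore misses $H$. □

*Proof of Theorem 3(a).* Let $\delta=n^{-1/(d+2)}$, so that

$$\frac{\delta^d}n=\frac1{(n\delta)^2}=n^{-\frac{2d+2}{d+2}}.$$

By the cone condition, $\mathcal D$ contains a ball of radius $c\delta$ within $C\delta$ of $\theta^*$. On this ball $V=O(\delta^d)$, so Lemma 6 gives the lower bound.

For the upper bound, let $\mathcal Z=\{z\in\mathbb R^l:\operatorname{dist}(z,H/\delta)\ge l+1\}$ and define

$$\Phi(u)=\int_{\mathcal Z}(u-z)\exp\big(-\tfrac12\|u-z\|^2\big)\,dz.\tag{7}$$

The kernel and its derivatives are integrable on $\mathbb R^l$, so $\Phi,\Phi',\Phi''$ are bounded independently of $\mathcal Z$.

Let $u=\theta/\delta$ with $\theta\in H$. Every $z\in\mathcal Z$ satisfies $l-\|u-z\|^2\le-1$. By Lemma 7, $\mathcal Z$ contains the unit ball about $y/\delta$, whose center is within $K$ of $u$. Therefore

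$$\operatorname{tr}\Phi'(u)=\int_{\mathcal Z}\big(l-\|u-z\|^2\big)\exp\big(-\tfrac12\|u-z\|^2\big)\,dz\le-\omega_l\exp\big(-\tfrac12(K+1)^2\big),$$

where $\omega_l$ is the volume of the unit ball.

Take $F=A\Phi$ with $A=(W^{-1}J)(\theta^*)$. Since $H$ shrinks to $\theta^*$, we have $J^{-1}WA=I+o(1)$ on $H$. Since also $\delta\beta=o(1)$, we get $\Gamma(\theta)=\operatorname{tr}\Phi'(\theta/\delta)+o(1)\le-c$ on $H$. Lemma 2 gives the upper bound. □

*Proof of Theorem 3(b).* Lemma 6, applied to a fixed ball in $\mathcal S$, gives $r_n\ge1/(nJ^*)-Cn^{-2}$. Together with (2), this proves the first claim.

Now assume (3) and take $\delta=1$. Let $a$ be a smooth, compactly supported vector field equal to the first column of $W^{-1}J$ near $\overline{\mathcal S}$. Put $F(u)=-\exp(Ku_1)\,a(u)$. For large $n$,

$$\Gamma(\theta)=-\exp(K\theta_1)\,\big(K+O(1)\big)\quad\text{on }H,$$

where the $O(1)$ term does not depend on $K$. As $H\subset N$, a large fixed $K$ gives (5). Lemma 2 yields $r_n\le1/(nJ^*)-cn^{-2}$. □

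## Appendix B
## Verification of Condition (R2)

This appendix supplies the likelihood theory that [1] uses without proof. The standard expansion of the maximum likelihood estimator is

$$e=G+Q+\eta,\qquad \mathbb E\|\eta\|^2=O(n^{-3}).\tag{8}$$

Here $G$ is $J^{-1}$ times the average score, and each entry of $Q$ is a quadratic form, with bounded coefficients, in centered sample means. The variables averaged in $G$ and $Q$ have bounded fourth moments.

**Lemma 8.** *The expansion (8) implies (R2).*

*Proof.* We have $\mathbb EG=0$, $\mathbb E[GG^{\mathrm T}]=J^{-1}/n$ and $\mathbb E\|Q\|^2=O(n^{-2})$. The expected product of three centered sample means is $n^{-2}$ times a third moment, so $\mathbb E[GQ^{\mathrm T}]=O(n^{-2})$. Cauchy–Schwarz bounds the remaining terms of $\mathbb Ee$ and $\mathbb E[ee^{\mathrm T}]$. Finally, $n\|G\|^2$ is bounded in $L^2$ and $n\,\mathbb E\|Q+\eta\|^2\to0$, which gives the last part of (R2). □

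**Lemma 9.** *Let $\overline{\mathcal D}$ lie in a bounded open set $\Omega$ on which the model is identifiable, $J$ is positive definite, and $\ell(x;t)=\log P_X(x;t)$ is $C^4$ in $t$. Suppose that $|\partial_t^\alpha\ell(x;t)|\le\Lambda(x)$ for $|\alpha|\le4$ and $t\in\Omega$, and that $(1+\Lambda)^k\sup_{t\in\Omega}P_X(\cdot\,;t)$ is integrable for every $k$. Then the maximum likelihood estimator $T$ over a compact neighborhood $N_0\subset\Omega$ of $\overline{\mathcal D}$ satisfies (8).*

*Proof.* Write $Y=O_*(a_n)$ if $\mathbb E\|Y\|^k=O(a_n^k)$ for every $k\ge1$. By the Marcinkiewicz–Zygmund inequality, a centered mean of $n$ i.i.d. variables with bounded moments of all orders is $O_*(n^{-1/2})$.

Put $\ell_n(t)=\frac1n\sum_i\ell(X_i;t)$ and $m(t)=\mathbb E_\theta\ell_n(t)$. Domination allows differentiation under the integral, so $\nabla m(\theta)=0$, $\nabla^2m(\theta)=-J$, and $\nabla^3m$ is bounded. The divergence $m(\theta)-m(t)$ is jointly continuous, and it is positive for $t\ne\theta$. By compactness, it is at least $c\|t-\theta\|^2$ on $\overline{\mathcal D}\times N_0$.

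Let $L_n$ be the Lipschitz constant of $\ell_n-m$ on $N_0$. For integers $k>l$, Sobolev's inequality gives

$$L_n^k\le C\sum_{|\alpha|\le2}\int_\Omega|\partial^\alpha(\ell_n-m)|^k,$$

so $L_n=O_*(n^{-1/2})$. Since $\ell_n(T)\ge\ell_n(\theta)$, we have $c\|e\|^2\le m(\theta)-m(T)\le L_n\|e\|$. Thus $e=O_*(n^{-1/2})$.

Consequently, outside an event of probability $O(n^{-k})$ for every $k$, the segment from $\theta$ to $T$ lies in the interior of $N_0$. Expanding $\nabla\ell_n(T)=0$, with $\Delta=\nabla^2\ell_n(\theta)+J$, gives

$$e=G+J^{-1}\big(\Delta e+\tfrac12\nabla^3m(\theta)[e,e]\big)+O_*(n^{-3/2}).$$

Hölder's inequality absorbs the exceptional event into the remainder. In particular, $e=G+O_*(n^{-1})$. Substituting this on the right yields (8), with $Q=J^{-1}\big(\Delta G+\frac12\nabla^3m(\theta)[G,G]\big)$. □
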